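# Cube-Root Regret for Switching Cost aware Learning at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player who tracks a martingale under an unknown quadratic hitting cost and a squared $\ell_2$ switching cost, and who sees its hitting cost only up to bounded adversarial noise. Bhuyan, Mukherjee and Wierman obtained dynamic regret $\mathcal O(T^{2/3})$ for rank-deficient curvature and $\mathcal O(T^{1/2})$ for full rank. We give a deterministic algorithm, GLIDE, whose regret is $\mathcal O(T^{1/3})$ in both cases, without knowledge of the rank or of an eigenvalue floor. With a different tuning, its regret is $\mathcal O(T^{1/2})$ uniformly over all bounded curvature matrices. Lower bounds against arbitrary algorithms show that both rates are optimal. For large $T$, these results determine the minimax regret up to universal constants in the horizon, dimension, noise level, drift variance and eigenvalue floor.

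## 1 Introduction

A controller for a cooling plant or a wind farm must follow a drifting operating point while limiting how fast its actuators move. The right speed depends on the curvature of the cost around that point. When the curvature is unknown, the controller has to measure it by moving away from the operating point, and it pays for these movements too.

Bhuyan, Mukherjee and Wierman [1] formalized this problem within smoothed online convex optimization. The hitting cost is $\frac12(x-v_t)^\top A(x-v_t)$, the minimizers $v_t$ form a martingale, and $A\succeq0$ is accessible only through noisy cost values. Their algorithm SCaLE is given the rank of $A$ and a floor on its nonzero eigenvalues. With high probability, its regret is $\mathcal O(T^{2/3})$ for singular $A$ and $\mathcal O(T^{1/2})$ for nonsingular $A$. To our knowledge, these are the best previous bounds for this model. We address the following question:

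> *What is the smallest achievable dynamic regret, and does a null space in the hitting cost change its growth rate?*

**Challenges.** Two obstacles shape the algorithm.

*(i) The price of a measurement depends on the unknown matrix.* Bounded adversarial noise does not average out, so accuracy requires distant queries. Jumping a distance $R$ costs order $R^2$. Travelling there in $n$ steps along a direction of curvature $a$ costs order $R^2(1/n+na)$, which is as small as $R^2\sqrt a$ when $a\le1$. To choose $n$ well, the player needs some of the information it is trying to collect.

*(ii) Errors accumulate in the null space.* The optimal policy does not track along $\ker A$, so its distance from $v_t$ can grow like $\sqrt t$. A small error in the estimated kernel turns this distance into hitting cost. The kernel must therefore be learned much more accurately than the rest of $A$.

**Contributions.**

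(a) *Algorithmic.* GLIDE (Algorithm 1) explores through slow excursions whose speed and length are set by its current estimate of $A^{1/2}$. It needs only second moments of the drift, and its guarantee has no failure event.

(b) *Analytical.* Theorems 1 and 2 give the rates below. Here $\bar\eta$ is the noise cap, $s^2$ bounds the drift variance, and $\|A\|\le1$. In the first two rows, the nonzero eigenvalues of $A$ are at least $\mu^2$, where $0<\mu\le1/4$. The last column holds for large $T$, up to universal constants.

| Curvature | SCaLE [1] | Minimax regret (this work) |
|---|---|---|
| Full rank | $\mathcal O(T^{1/2})$ | $d^2(\bar\eta^2s^2T/\mu)^{1/3}$ |
| Rank-deficient ($d\ge2$, worst rank) | $\mathcal O(T^{2/3})$ | $d^2(\bar\eta^2s^2T/\mu)^{1/3}$ |
| No eigenvalue floor | no uniform bound | $d^{7/4}(\bar\eta s^2T)^{1/2}$ |

(c) *Methodological.* We show that excursions estimate $A^{1/2}$ without any spectral gap (Proposition 1) and locate the kernel to second order (Theorem 4). The lower bound uses a noise adversary that leaves the player only $e^{\mathcal O(d^2)}$ possible low-regret transcripts, however long the horizon (Lemma 3).

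## 2 Model and Preliminaries

In round $t=1,\dots,T$, the player sees $v_t\in\mathbb R^d$, chooses $x_t\in\mathbb R^d$, and pays
$$f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2,\qquad f_t(x)=\tfrac12(x-v_t)^\top A(x-v_t).$$
The matrix $A\succeq0$ is fixed and unknown, and $x_0=v_0$. We say that $A$ has *floor* $\mu\in[0,1]$ if all its nonzero eigenvalues are at least $\mu^2$. Every $A$ has some positive floor.

Write $w_t=v_t-v_{t-1}$, $e_t=x_t-v_t$ and $\|z\|_M^2=z^\top Mz$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Let $\mathcal F_t$ be the entire history through round $t$, including the feedback and the player's random bits.

**Definition 1 (stochastic environment).** The increments satisfy $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$. They have *scale* $s>0$ if either $\mathbb E[w_tw_t^\top\mid\mathcal F_{t-1}]\preceq s^2I$ for all $t$, or $\mathbb E\|w_t\|^2\le s^2$ for all $t$.

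The second alternative covers the covariance bound $\Sigma$ of [1], with $s^2=\operatorname{tr}\Sigma$. Under either alternative, if $M\succeq0$ is $\mathcal F_{t-1}$-measurable and $\operatorname{tr}M\le c$ for a constant $c$, then
$$\mathbb E\|w_t\|_M^2\le cs^2.\tag{2.1}$$

**Definition 2 (bandit feedback).** After acting, the player observes $y_t=f_t(x_t)+\eta_t$, where $|\eta_t|\le\bar\eta$ and $\bar\eta>0$. The noise may depend arbitrarily on $A$, the past, $v_t$ and $x_t$.

**Definition 3 (dynamic regret).** $\mathrm{Regret}_T$ is the player's expected total cost minus the least expected total cost of an online policy that knows $A$.

The optimal policy, found in [2], is $e_t=C_t(e_{t-1}-w_t)$, where
$$C_t=(I+A+P_{t+1})^{-1},\qquad P_t=I-C_t,\qquad P_{T+1}=0.$$

We also use its stationary version. Let $\kappa:[0,\infty)\to[0,1)$ be the inverse of $p\mapsto p/\sqrt{1-p}$. It is increasing and $1$-Lipschitz, and $h/(1+h)\le\kappa(h)\le h$. Put
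$$S=A^{1/2},\qquad P=\kappa(S),\qquad C=I-P.$$
Then $A=P^2(I-P)^{-1}$, and hence $C=(I+A+P)^{-1}$.

## 3 Algorithm and Regret Guarantees

### 3.1 The GLIDE Algorithm

A *gain* is a symmetric matrix $0\prec K\preceq I$, intended to approximate $P$. Define
$$F_l^{(n)}=(1-l/n)(I-K)^l,\qquad 0\le l\le n,$$
so that $F_0^{(n)}=I$ and $F_n^{(n)}=0$.

> **Sub-Routine 1: Leg$(K,n,(p_j)_{j=1}^n)$**
>
> Set $\xi_0=0$. In the $j$-th of the next $n$ rounds, let $v$ and $w$ be the current minimizer and increment. Set
> $$\xi_j=\frac{n-j}{n-j+1}(I-K)(\xi_{j-1}-w)$$
> and play $v+\xi_j+p_j$.

> **Sub-Routine 2: Probe$(K,n,z)$**
>
> 1. Run Leg with $p_j=F^{(n)}_{n-j}z$, and record the feedback $y$ of its last round.
> 2. Run Leg with $p_j=F^{(n)}_jz$, and return $y$.

Every leg ends with $\xi_n=0$. A probe therefore returns $\frac12z^\top Az$ up to error $\bar\eta$, whatever the minimizers do.

> **Algorithm 1: GLIDE$(\nu)$**
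>
> **Input:** $\bar\eta$, $s$, $T$, and a tuning parameter $\nu\ge0$.
>
> **Initialize:** $K_0=I$ and
> $$\rho_k=2^{-k},\qquad \delta_k^2=d\rho_k(\rho_k+\nu),\qquad \gamma_k^2=16d\bar\eta/\delta_k.$$
> Let $m$ be the least $k\ge0$ with $s^2T\rho_k\delta_k\le d^2\bar\eta$.
>
> **For** epochs $k=1,\dots,m$ (halting if round $T$ is completed):
>
> 1. *Explore.* Let $(u_i)$ be an orthonormal eigenbasis of $K_{k-1}$, and put $b_i=K_{k-1}^{-1/2}u_i$. For $i\le j$ and both signs, obtain $y_{ij}^\pm=\mathrm{Probe}(K_{k-1},2^k,\gamma_k(b_i\pm b_j))$.
> 2. *Estimate.* Let $\hat A_k$ be the matrix $M\succeq0$ of least Frobenius norm that satisfies $|2\gamma_k^2\,b_i^\top Mb_j-(y^+_{ij}-y^-_{ij})|\le2\bar\eta$ for all $i\le j$. Put $\hat S_k=\hat A_k^{1/2}$.
> 3. *Truncate.* List the eigenvalues of $\hat A_k$ in increasing order, and take the longest initial segment with sum at most $\delta_k^2$. Let $N_k$ be the orthogonal projector onto the corresponding eigenvectors.
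> 4. *Plan.* Set $H_k=\hat S_k(I-N_k)+\rho_kI$ and $K_k=\kappa(H_k)$.
>
> **Exploit:** spend all remaining rounds in one Leg with gain $K_m$ and $p_j=0$.

The convex program in Step 2 is feasible, because $A$ satisfies its constraints. Define
$$\Psi_d(\nu)=\min\Big\{d^2\Big(\frac{\bar\eta^2s^2T}{\nu}\Big)^{1/3},\ d^{7/4}(\bar\eta s^2T)^{1/2}\Big\},$$
where the first entry is $+\infty$ if $\nu=0$.

**Theorem 1.** *Let $A\succeq0$ have any rank and floor $\mu\in(0,1]$, and put $\beta=1+\nu/\mu$. For every $T$, every environment of scale $s$ and every admissible noise, GLIDE$(\nu)$ satisfies*
$$\mathrm{Regret}_T\lesssim(1+\|A\|)\Big[\beta\,\Psi_d(\nu)+\beta d^3s^2\log^2(eT)+\frac\nu\mu\,\beta^4d^7\Big(\frac{\bar\eta}\mu+s^2\Big)\Big].$$

The last term does not depend on $T$. Three tunings are of interest:

- $\nu=1$ gives $\mathcal O(T^{1/3})$ for every fixed $A$, using no information about $A$.
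- $\nu=\mu$ gives the optimal dependence on a known floor.
- $\nu=0$ removes $\mu$ from the bound and gives $\mathcal O(\sqrt T)$ uniformly over bounded $A$.

**Remark 1.** The scale $s$ enters the algorithm only through $m$. Suppose any $\tilde s>0$ is supplied instead. The same proof gives the bound with $\Psi_d$ evaluated at $\tilde s$ and an extra factor $1+s^2/\tilde s^2$. Thus $\bar\eta$ and $T$ suffice to obtain the stated rates in $T$.

### 3.2 Regret Lower Bound

**Theorem 2.** *Fix $1\le r\le d$ and $\bar\eta,s>0$. There is $T_0=T_0(r,\bar\eta,s)$ such that the following holds for all $T\ge T_0$ and $\mu\in[0,1/4]$. For every randomized algorithm, there are a rank-$r$ matrix $0\preceq A\preceq I$ with floor $\mu$, i.i.d. Gaussian increments of scale $s$, and an admissible noise rule for which*
$$\mathrm{Regret}_T\gtrsim\Psi_r(\mu).$$

The proof is in Appendix B.4. In particular, the exponent $1/3$ is optimal at every positive rank.

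Let $\mathfrak R_T(\mu)$ be the minimax regret over all $0\preceq A\preceq I$ with floor $\mu$, all environments of scale $s$, and all admissible noise. Combining Theorem 2 for $r=d$ with Theorem 1 for $\nu=\mu$ gives the following.

**Corollary 1.** *Fix $d,\bar\eta,s$ and $\mu\in(0,1/4]$. For all sufficiently large $T$,*
$$\mathfrak R_T(\mu)\asymp d^2\Big(\frac{\bar\eta^2s^2T}{\mu}\Big)^{1/3},\qquad \mathfrak R_T(0)\asymp d^{7/4}(\bar\eta s^2T)^{1/2}.$$

For $d\ge2$, taking $r=d-1$ shows that the same orders hold over singular matrices alone.

**Remark 2.** In [1], the full-rank rate $\sqrt T$ is described as optimal on the basis of Theorem 2 of that paper. That argument considers interpolation rules with a prescribed gain error $\epsilon$, charges order $1/\epsilon$ for exploration, and takes $A=0$. It does not give a lower bound for arbitrary algorithms at a fixed full-rank matrix, and Theorem 1 shows that $\sqrt T$ is not optimal there. By Corollary 1, $\sqrt T$ is the correct rate when the eigenvalues may shrink with $T$.

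## 4 Phase-wise Regret Analysis with Square-Root Estimation

### 4.1 Proof Sketch

We measure the quality of a gain by
$$\mathcal G(K)=\|(K-P)K^{-1/2}\|_F^2.$$
This quantity controls both the regret of tracking with $K$ and the price of the probes designed from $K$.

**Theorem 3.** *Suppose $g_k\ge1$ are constants such that $\mathcal G(K_k)\le d\rho_kg_k$ in every run. Let $m'=\min\{m,1+\lfloor\log_2T\rfloor\}$. Then*
$$\frac{\mathrm{Regret}_T}{1+\|A\|}\lesssim
\underbrace{d^3\bar\eta\sum_{k=1}^m\frac{g_{k-1}}{\delta_k}}_{\text{excursions}}
+\underbrace{d^3s^2\sum_{k=1}^{m'}(g_{k-1}+k)}_{\text{tracking while exploring}}
+\underbrace{s^2Td\rho_mg_m+ds^2\log(eT)}_{\text{exploitation}}.$$

The proof is in Appendix B.1. The next statement, proved in Appendix B.2, needs no eigenvalue floor.

**Proposition 1.** *Put $H_0=I$. In every run, each completed epoch $k\ge1$ satisfies*
$$\hat A_k-A=H_{k-1}^{1/2}E_kH_{k-1}^{1/2}\quad\text{with}\quad\|E_k\|_F\le\delta_k/8,\tag{4.1}$$
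$$\|\hat S_k-S\|_F\le\delta_k,\qquad\|H_k-S\|_F\le3\delta_k.\tag{4.2}$$

Since $K_k\succeq(\rho_k/2)I$, inequality (4.2) and Fact 1 of Appendix A give
$$\mathcal G(K_k)\le18\delta_k^2/\rho_k=18d\rho_k(1+\nu/\rho_k).\tag{4.3}$$
This also holds for $k=0$, because $\mathcal G(I)\le d$.

For $\nu=0$, (4.3) is all that is needed. For $\nu>0$, its right side does not tend to zero. The following theorem supplies the missing estimate.

**Theorem 4.** *Let $A$ have floor $\mu>0$, and put $\bar\rho=2^{-20}\mu/(d\beta)^2$. If $\rho_k\le\bar\rho$, then in every run*
$$\|SN_k\|_F^2\le28\rho_k\delta_k^2/\mu\qquad\text{and}\qquad\mathcal G(K_k)\le141\,\beta d\rho_k.$$

For fixed $\nu>0$, $\rho_k$ is of order $\delta_k^2$. So the error on the estimated kernel is of order $\delta_k^2$, although $S$ is known only to accuracy $\delta_k$. In Theorem 3, exploration then costs order $1/\delta_m$ and exploitation costs order $T\delta_m^2$. These balance at $T^{1/3}$. Appendix B.3 carries out the calculation with all parameters.

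### 4.2 Main Analytical Contribution: Proof of Theorem 4

Let $r=\operatorname{rank}A$ and $\ell_k=\|SN_k\|_F^2$. Put $\rho^\circ=2^{-10}\mu/(d\beta)$, and let $k_0$ be the first index with $\rho_k\le\rho^\circ$. Then $\rho_{k_0}>\rho^\circ/2$ and $\bar\rho=(\rho^\circ)^2/\mu\le\rho^\circ$. Throughout the proof $k\ge k_0$, so
$$\delta_k^2\le d\rho_k\mu\beta\le2^{-10}\mu^2.\tag{4.4}$$

**Step 1: the truncation finds the rank.** By (4.2) and Fact 2, the squares of the $d-r$ smallest eigenvalues of $\hat S_k$ sum to at most $\delta_k^2$. Every other eigenvalue is at least $\mu-\delta_k>\delta_k$. Hence $N_k$ has rank $d-r$, and $\hat S_k\succeq\mu/2$ on the range of $I-N_k$. Moreover,
$$\ell_k\le(\|\hat S_kN_k\|_F+\delta_k)^2\le4\delta_k^2.\tag{4.5}$$

**Step 2: an upper bound on $H_k$.** Fix a vector $z$ and let $y=(I-N_k)z$. Step 1 gives
$$\|Sy\|\ge\|\hat S_ky\|-\delta_k\|y\|\ge\tfrac12\|\hat S_ky\|.$$
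Therefore
$$\|\hat S_k(I-N_k)z\|^2\le4\|Sy\|^2\le8\|Sz\|^2+8\ell_k\|z\|^2.$$
The nonzero eigenvalues of $\hat S_k(I-N_k)$ are at least $\mu/2$, so this matrix is at most $2/\mu$ times its square. It follows that
$$H_k\preceq\frac{16}{\mu}A+\lambda_kI,\qquad\lambda_k=\rho_k+\frac{16\ell_k}{\mu}.\tag{4.6}$$
By (4.4) and (4.5), $\lambda_k\le\mu$. Writing $S^+$ for the pseudoinverse, (4.6) yields
$$\|S^+H_kS^+\|\le\frac{17}\mu,\qquad\|N_{k+1}H_kN_{k+1}\|\le\frac{16\ell_{k+1}}\mu+\lambda_k.\tag{4.7}$$

**Step 3: a recursion for $\ell_k$.** We use a weighted form of the Davis–Kahan argument [13]. Let $(a,\phi)$ be a unit eigenpair of $A$ with $a>0$. Let $(\hat a,\hat\phi)$ be a unit eigenpair of $\hat A_{k+1}$ in the range of $N_{k+1}$. Then
$$\phi^\top(\hat A_{k+1}-A)\hat\phi=(\hat a-a)\,\phi^\top\hat\phi,\qquad \hat a\le\delta_{k+1}^2\le a/2.$$
Consequently,
$$a(\phi^\top\hat\phi)^2\le\frac4a\big(\phi^\top(\hat A_{k+1}-A)\hat\phi\big)^2.$$
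Sum over orthonormal eigenbases of the two subspaces, and apply (4.1) and (4.7):
$$\ell_{k+1}\le4\big\|S^+H_k^{1/2}E_{k+1}H_k^{1/2}N_{k+1}\big\|_F^2
\le\frac{2\delta_{k+1}^2}{\mu}\Big(\frac{16(\ell_{k+1}+\ell_k)}{\mu}+\rho_k\Big).$$
By (4.4), $32\delta_{k+1}^2/\mu^2\le1/32$. Rearranging gives
$$\ell_{k+1}\le\frac{\ell_k}{16}+\frac{3\rho_k\delta_{k+1}^2}{\mu}.$$

Set $\psi_k=\mu\ell_k/(\rho_k\delta_k^2)$. Since $\rho_k\delta_k^2\le8\rho_{k+1}\delta_{k+1}^2$, we obtain $\psi_{k+1}\le\psi_k/2+6$. By (4.5), $\psi_{k_0}\le4\mu/\rho_{k_0}$. Thus
$$\psi_k\le12+\frac{4\mu\rho_k}{\rho_{k_0}^2}\le12+\frac{16\rho_k}{\bar\rho}.$$
For $\rho_k\le\bar\rho$, this is the first claim.

**Step 4: the gain.** The projector $N_k$ commutes with $K_k$. On its range, $K_k$ equals $\kappa(\rho_k)\in[\rho_k/2,\rho_k]$. On the orthogonal complement, $K_k\succeq\kappa(\mu/2)\ge\mu/3$. Using Fact 1, (4.2) and $P^2\preceq A$, we get
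$$\mathcal G(K_k)\le\frac3\mu\|K_k-P\|_F^2+\frac{\|(\kappa(\rho_k)I-P)N_k\|_F^2}{\kappa(\rho_k)}
\le\frac{27\delta_k^2}\mu+2d\rho_k+\frac{4\ell_k}{\rho_k}.$$
By the first claim and (4.4), this is at most $139\beta d\rho_k+2d\rho_k\le141\beta d\rho_k$. ∎

## 5 Related Works

### 5.1 Online Algorithms with Switching Costs

Goel and Wierman [3] connected squared switching costs to linear-quadratic control. Bhuyan, Mukherjee and Wierman derived the optimal policy for martingale minimizers and known $A$ in [2]. Lemma 2(a) below restates their dynamic program. The bandit model, and the plan of exploring, fitting a semidefinite matrix and then exploiting, come from [1].

*Key distinction.* SCaLE makes isotropic one-step jumps, so it pays the full switching cost even in flat directions. GLIDE travels slowly in those directions and reaches much farther for the same cost.

### 5.2 Learning in Control

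Mania, Tu and Recht [4] showed that certainty-equivalent control has excess cost quadratic in the parameter error. This principle is the reason to expect $T^{1/3}$ for well-conditioned $A$. Cassel, Cohen and Koren [5] and Liu [6] study when unknown dynamics lead to logarithmic or to square-root regret.

*Key distinction.* Those works take the cost matrices as known. Here the cost is unknown, and for singular $A$ the optimal closed loop is only marginally stable. Theorem 4 recovers a quadratic error bound in that case.

### 5.3 Adaptive Matrix Estimation and Sequential Covering

Yu et al. [7] allocate queries according to the Hessian in quadratic bandits without movement costs. Refining a matrix estimate by repeatedly rescaling or isolating its small directions appears in private covariance estimation [8] and adaptive quantum tomography [9]. Our epochs follow the same general idea.

The lower bound combines the perceptron potential [10], the conversion of mistake bounds into covers [11], and dyadic chaining.

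*Key distinction.* In the upper bound, the rescaling is dictated by the cost of travel. In the lower bound, the cover exploits the bounded length of a low-regret path, which removes any dependence on the number of rounds.

## 6 Concluding Remarks

Under bounded adversarial feedback noise, the minimax regret grows as $T^{1/3}$ at every positive rank when the eigenvalue floor is fixed, and as $T^{1/2}$ when there is no floor. Two questions remain open here. If the rank $r$ is known to be much smaller than $d$, our bounds on the coefficient of $T^{1/3}$ leave a gap between $r^2$ and $d^2$. Also, Theorem 2 uses adaptive noise, and independent mean-zero noise may allow smaller regret.

## Appendix A. Matrix Perturbation Basics

Let $X,Y$ be symmetric, with orthonormal eigenpairs $(a_i,\phi_i)$ and $(a'_j,\phi'_j)$ listed in increasing order.

**Fact 1.** If $X,Y\succeq0$, then $\|\kappa(X)-\kappa(Y)\|_F\le\|X-Y\|_F$. Indeed, the square of the left side is $\sum_{i,j}(\kappa(a_i)-\kappa(a'_j))^2(\phi_i^\top\phi'_j)^2$, and $\kappa$ is $1$-Lipschitz.

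**Fact 2** (Hoffman–Wielandt [14]). $\sum_i(a_i-a'_i)^2\le\|X-Y\|_F^2$.

**Fact 3** ([15]). An $r\times r$ matrix $Z$ with independent standard Gaussian entries satisfies $\mathbb E\|Z\|\le2\sqrt r$.

Part (a) of the next lemma is a consequence of the Powers–Størmer inequality [12]. Part (b) is the weighted version that our analysis needs.

**Lemma 1.** *Let $S,\hat S,H\succeq0$ be $d\times d$ matrices, and put $\Delta=\hat S-S$.*

*(a) $\|\Delta\|_F^2\le\sqrt d\,\|\hat S^2-S^2\|_F$.*

*(b) If $\hat S^2-S^2=H^{1/2}EH^{1/2}$, then $\|\Delta\|_F^2\le\|E\|_F\big(\|\Delta\|_F+\|H-S\|_F\big)$.*

*Proof.* Put $G=\hat S+S$ and $X=\int_0^\infty e^{-tG}\Delta e^{-tG}dt$. Since $\Delta$ vanishes on $\ker G$, the integral converges and $GX+XG=\Delta$. From $-G\preceq\Delta\preceq G$ we get $\|X\|\le1/2$. Also $G\Delta+\Delta G=2(\hat S^2-S^2)$. Hence
$$\|\Delta\|_F^2=\langle\Delta,GX+XG\rangle=2\langle\hat S^2-S^2,X\rangle,$$
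which proves (a).

For (b), the arithmetic–geometric mean inequality, applied entrywise in an eigenbasis of $H$, gives $2\|H^{1/2}XH^{1/2}\|_F\le\|HX+XH\|_F$. Thus $\|\Delta\|_F^2\le\|E\|_F\|HX+XH\|_F$. Finally,
$$HX+XH=\tfrac12\Delta+(H-\tfrac12G)X+X(H-\tfrac12G),\qquad H-\tfrac12G=H-S-\tfrac12\Delta.$$
So $\|HX+XH\|_F\le\|\Delta\|_F+\|H-S\|_F$. ∎

## Appendix B. Regret Analysis Framework

If a policy has infinite expected cost, its regret is infinite. Otherwise all $e_t$ are square integrable, which we assume below.

**Lemma 2.** *Every policy satisfies the following.*

*(a) $2\,\mathrm{Regret}_T=\sum_t\mathbb E\|e_t-C_t(e_{t-1}-w_t)\|^2_{C_t^{-1}}$.*

*(b) $0\preceq P_t\preceq P$ and $\|P-P_t\|\le1/(T+2-t)$.*

*(c) $2\,\mathrm{Regret}_T\le(2+\|A\|)\sum_t\mathbb E\|e_t-C(e_{t-1}-w_t)\|^2+ds^2\log(eT)$.*

*Proof.* For $M\succeq0$ and $C_M=(I+A+M)^{-1}$, completing the square gives
$$\|e\|_A^2+\|e-z\|^2+\|e\|_M^2=\|e-C_Mz\|^2_{C_M^{-1}}+\|z\|^2_{I-C_M}.$$
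Take $e=e_t$, $z=e_{t-1}-w_t$ and $M=P_{t+1}$, and note that $e-z=x_t-x_{t-1}$. The martingale property gives $\mathbb E\|z\|_{P_t}^2=\mathbb E\|e_{t-1}\|_{P_t}^2+\mathbb E\|w_t\|_{P_t}^2$. Summing over $t$, twice the expected cost equals the sum in (a) plus $\sum_t\mathbb E\|w_t\|_{P_t}^2$. The sum in (a) can be made zero when $A$ is known. This proves (a).

All $P_t$ are functions of $A$. Fix an eigenvalue $a$ of $A$, and let $p_t,p$ be the corresponding eigenvalues of $P_t,P$. Then
$$p-p_t=\frac{(1-p)(p-p_{t+1})}{1+a+p_{t+1}}.$$
Backward induction gives $0\le p-p_t\le p(1-p)^{T+1-t}\le1/(T+2-t)$, which proves (b).

For (c), repeat the first calculation with $M=P$:
$$2\,\mathrm{Regret}_T=\sum_t\mathbb E\|e_t-C(e_{t-1}-w_t)\|_{C^{-1}}^2-\mathbb E\|e_T\|_P^2+\sum_t\mathbb E\|w_t\|^2_{P-P_t}.$$
Now use $\|C^{-1}\|\le2+\|A\|$, part (b) and (2.1). ∎

### B.1 Proof of Theorem 3

Under GLIDE, $e_t=\xi_t+p_t$. Here $\xi$ vanishes at both ends of every leg, and $p$ vanishes at both ends of every probe. By Lemma 2(c), it suffices to bound separately
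$$\sum_t\mathbb E\|\xi_t-C(\xi_{t-1}-w_t)\|^2\qquad\text{and}\qquad\sum_t\|p_t-Cp_{t-1}\|^2.$$
If the horizon interrupts a leg, this only removes nonnegative terms. With $Q=I-K$, we use the elementary relations
$$F_l^{(n)}=QF_{l-1}^{(n)}-Q^l/n,\qquad\sum_{l=0}^n(F_l^{(n)})^2\preceq K^{-1}.\tag{B.1}$$

**Tracking.** Consider a leg of length $n$, with rounds indexed locally, and put $n_i=n-i+1$. Unrolling the recursion gives $\xi_j=-\sum_{i\le j}F^{(n_i)}_{j-i+1}w_i$. Therefore
$$\xi_j-C(\xi_{j-1}-w_j)=-\sum_{i\le j}R^{(n_i)}_{j-i+1}w_i,$$
where, by (B.1),
$$R_l^{(n)}=F_l^{(n)}-CF_{l-1}^{(n)}=(P-K)F_{l-1}^{(n)}-Q^l/n,\qquad\sum_{l=1}^n\|R^{(n)}_l\|_F^2\le2\mathcal G(K)+\frac{2d}n.$$

The schedule of legs is deterministic, and $K$ is determined before the leg starts. Cross terms between different increments therefore have mean zero. If $\mathcal G(K)\le g$ for a constant $g$, then (2.1) bounds the contribution of the leg by
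$$2s^2\big(ng+d\log(en)\big).$$

Epoch $k$ has $2d(d+1)$ legs, with $n=2^k$ and $ng=2dg_{k-1}$. It contributes $\lesssim d^3s^2(g_{k-1}+k)$. Only epochs $k\le m'$ can start within the horizon. The final leg contributes $\lesssim s^2Td\rho_mg_m+ds^2\log(eT)$.

**Excursions.** In epoch $k$, the gain $K=K_{k-1}$ satisfies $K\succeq I/n$ with $n=2^k$. Let $\mathcal Q(z)=\sum_t\|p_t-Cp_{t-1}\|^2$, summed over a probe with target $z$. This is a quadratic form in $z$.

Let $Ku_i=\kappa_iu_i$ and $z=b_i=u_i/\sqrt{\kappa_i}$. The path is $p_t=\varphi_tb_i$ for scalars $\varphi_t$, and (B.1) gives
$$\sum_t\varphi_t^2\le\frac2{\kappa_i},\qquad\sum_t(\varphi_t-\varphi_{t-1})^2\le4\Big(\kappa_i+\frac1n\Big)\le8\kappa_i.$$
Since $p_t-Cp_{t-1}=(p_t-p_{t-1})+Pp_{t-1}$, we obtain $\mathcal Q(b_i)\le16+4\|PK^{-1}u_i\|^2$. Also $\|PK^{-1}\|_F^2\le2d+2n\mathcal G(K)$. Hence
$$\sum_i\mathcal Q(b_i)\le24d+8n\mathcal G(K)\le40dg_{k-1}.$$
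By the parallelogram law, all probes of the epoch together contribute
$$2(d+1)\gamma_k^2\sum_i\mathcal Q(b_i)\lesssim d^3\bar\eta\,g_{k-1}/\delta_k.$$
Summing over epochs completes the proof. ∎

### B.2 Proof of Proposition 1

Both $A$ and $\hat A_k$ satisfy the constraints of Step 2. Hence $|b_i^\top(\hat A_k-A)b_j|\le2\bar\eta/\gamma_k^2$ for all $i,j$, and
$$\|K_{k-1}^{-1/2}(\hat A_k-A)K_{k-1}^{-1/2}\|_F\le2d\bar\eta/\gamma_k^2=\delta_k/8.$$
The matrices $K_{k-1}\preceq H_{k-1}$ commute, so (4.1) follows.

The first inequality in (4.2) implies the second, because
$$\|H_k-\hat S_k\|_F\le\|\hat S_kN_k\|_F+\sqrt d\rho_k\le2\delta_k.$$
We prove the first by induction. Put $a_k=\|\hat S_k-S\|_F$. For $k=1$, Lemma 1(a) and $\sqrt d\le2\delta_1$ give $a_1^2\le\delta_1^2/4$. For $k>1$, the induction hypothesis gives $\|H_{k-1}-S\|_F\le3\delta_{k-1}\le6\delta_k$. Lemma 1(b) then gives
$$a_k^2\le\frac{\delta_k}8(a_k+6\delta_k),$$
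which forces $a_k\le\delta_k$. ∎

### B.3 Proof of Theorem 1

By (4.3) and Theorem 4, Theorem 3 applies with
$$g_k=141\Big(\beta+\frac\nu{\rho_k}\mathbf 1\{\rho_k>\bar\rho\}\Big).$$

**The terms containing $\beta$.** We have $\delta_k\ge\sqrt{d\nu\rho_k}$ and $\delta_k\ge\sqrt d\rho_k$. Inserting each into $s^2T\rho_m\delta_m\le d^2\bar\eta$ gives
$$s^2Td\rho_m\le\Psi_d(\nu).$$
If $m\ge1$, then $s^2T\rho_{m-1}\delta_{m-1}>d^2\bar\eta$. The same two inequalities give
$$\delta_{m-1}^3\ge\frac{d^3\bar\eta\nu}{s^2T},\qquad\delta_{m-1}^2\ge\frac{d^{5/2}\bar\eta}{s^2T}.$$
Hence $d^3\bar\eta/\delta_{m-1}\le\Psi_d(\nu)$. Since $\sqrt2\le\delta_{k-1}/\delta_k\le2$, a geometric sum gives
$$\sum_{k=1}^md^3\bar\eta/\delta_k\lesssim\Psi_d(\nu).$$
The remaining terms that do not involve the indicator are $\lesssim\beta d^3s^2\log^2(eT)$.

**The terms containing the indicator.** Since $\delta_k\ge\rho_{k-1}/2$, their contribution during exploration is at most a constant times
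$$\sum_{k:\rho_k>\bar\rho}\frac{d^3\nu}{\rho_k}\Big(\frac{\bar\eta}{\rho_k}+s^2\Big)\lesssim d^3\nu\Big(\frac{\bar\eta}{\bar\rho^2}+\frac{s^2}{\bar\rho}\Big).$$
They contribute during exploitation only if $\rho_m>\bar\rho$. In that case the contribution is a constant times
$$s^2Td\nu\le\frac{d^3\nu\bar\eta}{\rho_m\delta_m}\le\frac{d^3\nu\bar\eta}{\bar\rho^2}.$$
Substituting $\bar\rho=2^{-20}\mu/(d\beta)^2$ gives the last term of Theorem 1. ∎

### B.4 Proof of Theorem 2

We first construct a rule that answers linear queries along a short path while revealing little information.

**Lemma 3.** *Fix an integer $D\ge1$ and $\varrho,L>0$. Suppose points $X_1,X_2,\dots$ of a Euclidean space arrive one at a time, with $X_0=0$ and $\sum_t\|X_t-X_{t-1}\|\le L$. There is a deterministic rule that, given $\Delta$ with $\|\Delta\|\le\varrho$, outputs $\hat y_t$ upon receiving $X_t$ and has the following properties.*

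*(i) $|\hat y_t-\langle X_t,\Delta\rangle|\le4\varrho L/D^{3/2}$.*

*(ii) Each run has a label, from a fixed set of size at most $22^D$, such that $\hat y_t$ is a function of the label and $X_1,\dots,X_t$ alone.*

*Proof.* Put $h=L/D$, $\alpha=\varrho/\sqrt D$ and $\alpha_j=\alpha\sqrt{j+1}$. Choose an integer $J\ge0$ with $2^J\ge\sqrt D$. Join successive points by segments, and let $X(i)$ be the point at arc length $ih2^{-J}$, for those $0\le i\le D2^J$ that the path reaches.

Positive multiples of $2^J$ have *level* $0$. For $1\le j\le J$, odd multiples of $2^{J-j}$ have level $j$. There are $D$ indices of level $0$ and $D2^{j-1}$ indices of level $j\ge1$. An index $i$ of level $j$ has parent $i'=i-2^{J-j}$. If $j\ge1$, the parent is $0$ or has smaller level.

*The rule.* Start with $\hat\Delta=0$ and $\hat y(0)=0$. Process the indices in order as the path reaches them. At an index $i$ of level $j$, put
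$$Z_i=\frac{X(i)-X(i')}{h2^{-j}},\qquad\text{so that }\|Z_i\|\le1.$$
While $|\langle Z_i,\Delta-\hat\Delta\rangle|>\alpha_j$, add $\pm\alpha_jZ_i$ to $\hat\Delta$, using the sign of that inner product. Each update lowers $\|\Delta-\hat\Delta\|^2$ by at least $\alpha_j^2$, so the loop ends. Let $k_i\in\mathbb Z$ be the net signed number of updates, and set
$$\hat y(i)=\hat y(i')+\langle X(i)-X(i'),\hat\Delta\rangle.$$
If $j=0$, also add $\pm h\alpha$ to $\hat y(i)$, in the direction of $\langle X(i),\Delta\rangle$ (using $+$ in a tie). The output $\hat y_t$ is the value $\hat y(i)$ at the last index reached.

*Accuracy.* Before any level-$0$ correction, passing from a parent to a level-$j$ child adds error at most $h2^{-j}\alpha_j$. At level $0$, the correction maps an error in $[-2h\alpha,2h\alpha]$ into $[-h\alpha,h\alpha]$. So all level-$0$ errors are at most $h\alpha$. Higher levels add at most
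$$h\alpha\sum_{j\ge1}2^{-j}\sqrt{j+1}\le2h\alpha.$$
Passing from the last grid point to $X_t$ adds at most $\varrho h2^{-J}\le h\alpha$. The total is at most $4h\alpha$, which proves (i).

*Counting.* The label consists of all $k_i$ and the $D$ correction signs. Unreached indices are assigned $0$ and $+$. The label and the path so far determine the output.

Let $j_i$ be the level of $i$. The potential argument gives $\sum_i|k_i|(j_i+1)\le\varrho^2/\alpha^2=D$. The number of integer vectors with this property is at most
$$4^D\prod_i\sum_{k\in\mathbb Z}4^{-|k|(j_i+1)}\le4^D\exp\Big(\frac23\sum_i4^{-j_i}\Big)\le(4e)^D.$$
Including the signs, there are at most $(8e)^D\le22^D$ labels. ∎

We now prove the theorem. The matrices and increments will be supported on the first $r$ coordinates. The hitting cost then depends only on those coordinates, and each $C_t$ is block diagonal. Discarding the other coordinates can only reduce the sum in Lemma 2(a). All vectors below are therefore taken in $\mathbb R^r$.

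**Step 1: parameters and prior.** Put $\mu_T=r^{3/4}(\bar\eta/(s^2T))^{1/2}$. The two entries of $\Psi_r(\mu)$ agree at $\mu=\mu_T$. Replacing a smaller $\mu$ by $\mu_T$ shrinks the class of matrices and leaves $\Psi_r(\mu)$ unchanged. So for large $T$ we may assume $\mu_T\le\mu\le1/4$. Set
$$\theta=10^{-5},\qquad D=\frac{r(r+1)}2,\qquad n=\lfloor T/2\rfloor,\qquad\delta=\theta r\Big(\frac{\bar\eta\mu}{s^2T}\Big)^{1/3},\qquad B=\frac{s^2T\delta^2}\mu.$$
Direct substitution gives
$$B=\theta^2\Psi_r(\mu),\qquad\delta B=\theta^3r^3\bar\eta,\qquad\delta/\sqrt r\le\theta\mu.\tag{B.2}$$
As $T\to\infty$, the quantities $\mu T$, $\delta T$ and $B/\log T$ tend to infinity uniformly in $\mu$. Every limit below is uniform in $\mu$ and in the algorithm.

Let $G=(Z+Z^\top)/2$, with $Z$ as in Fact 3. This is a standard Gaussian vector in the $D$-dimensional space of symmetric matrices with the Frobenius norm. By Markov's inequality, $\mathbb P(\|G\|\le4\sqrt r)\ge1/2$. Condition on this event and set $\Gamma=\delta G/(4r)$. Then $\|\Gamma\|\le\delta/\sqrt r$ and $\|\Gamma\|_F\le\delta$. Define
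$$P=\tfrac32\mu I+\Gamma,\qquad A=P^2(I-P)^{-1}.$$
The spectrum of $P$ lies in $[\mu,2\mu]$, so the spectrum of $A$ lies in $[\mu^2,1]$. Also $\kappa(A^{1/2})=P$.

Let $A_0$ be the matrix corresponding to $\Gamma=0$. The function $p^2/(1-p)$ is $16\mu$-Lipschitz on $[\mu,2\mu]$. Therefore
$$\|A-A_0\|_F\le\varrho:=16\mu\delta.$$

**Step 2: the drift.** Let $w_t\sim\mathcal N(0,s^2I_r)$ be i.i.d. and independent of $\Gamma$. Put $c_0=1-\frac32\mu$, $\zeta_0=0$ and $\zeta_t=c_0\zeta_{t-1}-w_t$. Let $\mathcal E$ be the event
$$\max_{t\le n}\|\zeta_t\|^2\le\frac{2rs^2\log T}\mu,\qquad\frac{s^2T}{8\mu}I\preceq W:=\sum_{t\le n}\zeta_t\zeta_t^\top\preceq\frac{s^2T}\mu I.$$

We claim that $\mathbb P(\mathcal E)\to1$. Since $1-c_0^2\in[2\mu,3\mu]$, each coordinate of $\zeta_t$ has variance at most $s^2/(2\mu)$. A Gaussian tail bound and a union bound handle the maximum. Next,
$$\mathbb EW=(1+o(1))\frac{ns^2}{1-c_0^2}I.$$
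The coordinates are independent, and the covariance of one coordinate at times $t,t'$ is at most $c_0^{|t-t'|}s^2/\mu$. By the Gaussian fourth-moment formula, each entry of $W$ has variance $\lesssim Ts^4/\mu^3=o((s^2T/\mu)^2)$. Chebyshev's inequality proves the claim. Take $T$ large enough that $\mathbb P(\mathcal E)\ge3/4$.

**Step 3: low regret forces a short path.** For a sequence $(z_t)$, write $|z|=(\sum_{t\le n}\|z_t\|^2)^{1/2}$. Define
$$u_t=e_t-C_t(e_{t-1}-w_t),\qquad q_t=e_t-c_0\zeta_t.$$
Since $C_t^{-1}\succeq I$, Lemma 2(a) gives $2\,\mathrm{Regret}_T\ge\mathbb E|u|^2$. Call a run *cheap* if $\mathcal E$ holds and $|u|\le\theta\sqrt B$.

We have $e_{t-1}-w_t=q_{t-1}+\zeta_t$, and hence
$$q_t=C_tq_{t-1}+\chi_t,\qquad\chi_t=u_t+(C_t-c_0I)\zeta_t.$$
For $t\le n$, Lemma 2(b) gives $\|C_t-(c_0I-\Gamma)\|\le2/T$ and $\|I-C_t\|\le2\mu$. For large $T$, it also gives $\|C_t\|\le1-\mu/2$.

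On $\mathcal E$ we have $|\Gamma\zeta|\le\sqrt B$ and $|\zeta|/T\le\sqrt{rB}/(\delta T)=o(\sqrt B)$. So a cheap run has $|\chi|\le3\sqrt B$. Young's convolution inequality now yields
$$|q|\le\frac{6\sqrt B}\mu,\qquad\Big(\sum_{t\le n}\|q_t-q_{t-1}\|^2\Big)^{1/2}\le2\mu|q|+|\chi|\le15\sqrt B.\tag{B.3}$$
Put $X_t=q_tq_t^\top$. By the Cauchy–Schwarz inequality,
$$\sum_{t\le n}\|X_t-X_{t-1}\|_F\le\sum_{t\le n}(\|q_t\|+\|q_{t-1}\|)\|q_t-q_{t-1}\|\le\frac{180B}{\mu}=:L.$$

**Step 4: the noise rule.** The adversary runs Lemma 3 with $\Delta=A-A_0$ on the points $X_t$. While $t\le n$ and the path so far has length at most $L$, it proposes
$$\tilde y_t=\tfrac12e_t^\top A_0e_t+\tfrac12\hat y_t.$$
It reports the proposal if it is within $\bar\eta$ of $f_t(x_t)$. In every other case it reports $f_t(x_t)$. This rule is admissible and uses no future information.

On a cheap run, every proposal is reported. Indeed, $\|q_t\|^2=\|X_t\|_F\le L$, and $\|\zeta_t\|^2=o(L)$ because $B/\log T\to\infty$. Therefore
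$$2|\tilde y_t-f_t(x_t)|\le\frac{4\varrho L}{D^{3/2}}+\varrho\big(2\|q_t\|\|\zeta_t\|+\|\zeta_t\|^2\big)\le\varrho L\Big(\frac4{D^{3/2}}+o(1)\Big).$$
By (B.2), $\varrho L=2880\,\theta^3r^3\bar\eta$. Since $D\ge r^2/2$, the right side is below $\bar\eta$ for large $T$.

**Step 5: few matrices give cheap runs.** Fix the player's random bits and a sequence of increments in $\mathcal E$. Suppose $\Gamma$ and $\Gamma'$ both give cheap runs with the same label. By Lemma 3(ii) and induction on $t$, the two runs have identical actions and feedback through round $n$. Hence
$$u_t-u'_t=(C'_t-C_t)(q_{t-1}+\zeta_t),\qquad\|C'_t-C_t-(\Gamma-\Gamma')\|\le4/T.$$
By (B.2) and (B.3), for large $T$,
$$|(\Gamma-\Gamma')\zeta|\le2\theta\sqrt B+\frac{2\delta}{\sqrt r}|q|+\frac4T(|q|+|\zeta|)\le15\theta\sqrt B.$$
On $\mathcal E$, the left side is at least $\|\Gamma-\Gamma'\|_F\sqrt{B/8}/\delta$. So $\|\Gamma-\Gamma'\|_F\le43\theta\delta$.

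For each label, the values of $G$ that give cheap runs thus lie in a ball of radius $172\theta r\le244\theta\sqrt D$. A $D$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/D)^{D/2}$, and the conditioned density of $G$ is at most $2(2\pi)^{-D/2}$. Each of these balls therefore has prior probability at most $2(403\theta)^D$. Summing over labels, and then averaging over the increments and random bits,
$$\mathbb P(\text{cheap})\le2(22\cdot403\,\theta)^D\le\tfrac14.$$

Since $\mathbb P(\mathcal E)\ge3/4$, we have $|u|^2>\theta^2B$ with probability at least $1/2$. The regret averaged over the prior is thus at least
$$\frac{\theta^2B}{4}=\frac{\theta^4}{4}\Psi_r(\mu).$$
Some matrix in the support of the prior has at least this regret. ∎
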